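# INTERACTION ORDER IN SOFTMAX ATTENTION: SHARP DECAY, OPTIMAL INITIALIZATION, AND TRAINING TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much higher-order structure the scores of a softmax attention head can produce, and which score initialization produces the most. For independent tokens and values in the unit ball, interactions of order above $s$ have total squared norm at most $2^{-s}$, regardless of the scores, dimension, and context length. This bound is optimal for every $s$ and improves to $3^{-s}$ for uniform bits. With a Lipschitz readout, the optimal rate becomes $s^{-2}$. For one-hot tokens and value-initialization scale at most one, we show that the full tangent kernel is dominated by a weighted Jaccard kernel. This gives an exact formula for the best order-$s$ Walsh eigenvalue over all target-independent score initializations on $P$ bits. A random ranking of the tokens is within a factor of two of optimal at all positive orders simultaneously. At fixed order, it raises the eigenvalue of the previously analyzed initialization from $\Theta(P^{-2s})$ to $\Theta(P^{-s})$. The reciprocal of the optimal eigenvalue also determines, up to constants, the best gradient-flow time for learning parity with wide networks.

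## 1 INTRODUCTION

A softmax head scores each token separately, so interactions among the attended tokens arise only through normalization. Anonymous (2027) shows that their presence in the tangent kernel depends on initialization. On $P$ uniform bits, zero scores give tangent features of order at most two, whereas random-sign scores give a positive eigenvalue $\kappa_s$ at every order $s$. For fixed $s\ge2$, that paper's lower bound on $\kappa_s$ is of order $P^{-2s}$, and its trace upper bound is of order $1/\binom Ps$. Its training guarantees scale with $1/\kappa_s$. We ask which initialization is best, and how large $\kappa_s$ can be when the scores are unrestricted.

Earlier analyses bound Transformer sensitivity in terms of parameter norms (Hahn & Rofin, 2024) or compute noise stability for particular score matrices on Gaussian inputs (Haris et al., 2026). Expressivity results establish that parity is hard for one layer and determine how many heads it needs (Kozachinskiy et al., 2026; Hsu, 2026; Rajaraman et al., 2026). Kernel limits and Boolean spectra have been studied for prescribed initializations (Yang & Salman, 2019; Hron et al., 2020). Our starting point is the classical representation of softmax probabilities by a random ranking (Yellott, 1977).

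Our results optimize over all scores. We first prove a sharp geometric bound on interaction order for arbitrary independent tokens. We then show that the random ranking controls the value and score derivatives together. For value scale at most one, this identifies the optimal eigenvalue as

$$\kappa_s^\star=\frac{2}{\binom Ps}\left[\sum_{k=s}^{L}4^{-k}\binom ks+4^{-L}\binom Ls\right],\qquad L=\min\{P,2s\}. \tag{1}$$

Thus the trace bound is loose by a factor exponential in $s$. At fixed $s$, random-sign scores miss the optimum by a factor of order at least $P^s$, whatever their scale.

We also give upper and lower bounds for nonlinear training at finite width. Appendices A–C contain the proofs, and Appendix D gives further attribution.

## 2 Attention Heads, Interaction Order, and Rankings

Let $X_1,\dots,X_P$ be independent tokens in arbitrary probability spaces. A *head* is a function

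$$f(X)=\frac{\sum_j e^{a_j(X_j)}v_j(X_j)}{\sum_j e^{a_j(X_j)}},$$

where the real scores $a_j$ and the Euclidean values $v_j$ are measurable. This covers a fixed query with any token embeddings, positional encodings, and query–key matrices. Deterministic tokens, such as the query itself, are allowed. The *value norm* of a head is $\sup_{j,x}\|v_j(x)\|$. A *layer* is a sum of heads, and its value norm is the sum of theirs.

Write $f=\sum_{S\subseteq[P]}f_S$ for the orthogonal Efron–Stein decomposition (O'Donnell, 2014, Chapter 8), and set

$$W^{>s}(f)=\sum_{|S|>s}\mathbb E\|f_S\|^2 .$$

This is the squared $L^2$ distance from $f$ to the sums of functions of at most $s$ tokens. On uniform bits, $f_S=\widehat f(S)\chi_S$, where $\chi_S(z)=\prod_{j\in S}z_j$ and $\widehat f(S)=\mathbb E_z[f(z)\chi_S(z)]$.

For finite alphabets, a *type* is a position–symbol pair, and an input determines a set $I$ of present types. Given a vector $a$ of type scores, the attention vector is $\alpha(a,I)=\sum_{i\in I}e^{a_i}e_i/\sum_{i\in I}e^{a_i}$. Given a ranking of all types, let $h(I)$ be the basis vector of the first-ranked member of $I$.

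**Lemma 1** (Random-ranking representation)**.** *Let $U_i$ be independent exponential variables of rate one, and rank the types by increasing $U_ie^{-a_i}$. Then $\alpha(a,I)=\mathbb E\,h(I)$ for every nonempty $I$.*

This is the standard fact that an independent exponential clock rings first with probability proportional to its rate. The same ranking serves every input, so a softmax head is an average of decision lists.

## 3 Sharp Decay of Higher-Order Interactions

For $0<p\le1/2$, put $r_p=(1-p)/(2-p)$.

**Theorem 2** (Geometric decay for arbitrary scores)**.** *Every head with value norm at most one satisfies*

$$W^{>s}(f)\le2^{-s}\qquad(s=0,1,2,\dots).$$

*If each token takes finitely many values, each with probability at least $p$, then $W^{>s}(f)\le r_p^s$.*

*Conversely, consider identically distributed tokens with a symbol of probability $p$. Along a sequence of scalar heads of value norm one, with $P\to\infty$,*

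$$W^{>s}(f)\longrightarrow\Big(1-\frac{p^2}{(2-p)^2}\Big)r_p^s\qquad\text{for every }s.$$

*Hence $2^{-s}$ is the exact supremum over product distributions, and $r_p^s$ is optimal within a factor $9/8$.*

The ratio $r_p$ is $1/3$ for uniform bits and $(q-1)/(2q-1)$ for a uniform alphabet of size $q$. By the triangle inequality, a layer of value norm $V$ satisfies $W^{>s}\le V^22^{-s}$ for any number of heads. If the query depends on one of the tokens, conditioning on that token gives $W^{>s+1}\le V^22^{-s}$.

A nonlinear readout changes the rate, but the bound remains independent of the scores.

**Proposition 3** (Lipschitz readout)**.** *Let $f$ be a layer of value norm $V$, and let $F=\Psi(f)$ for a real-valued 1-Lipschitz map $\Psi$. Then*

$$\sum_S|S|^2\,\mathbb EF_S^2\le30V^2,\qquad\text{and hence}\qquad W^{>s}(F)\le\frac{30V^2}{(s+1)^2}.$$

*For every $s$, one head on uniform bits with a suitable $\Psi$ gives $W^{>s}(F)=V^2/(s+1)^2$.*

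## 4 The Optimal Initialization Spectrum

We now use the model of Anonymous (2027, Section 4.1). The input $z$ is uniform on $\{-1,1\}^P$. There are $2P+1$ one-hot types, namely the query type $0$ and the pairs $(j,b)$. The present types are $I(z)=\{0\}\cup\{(j,z_j):j\in[P]\}$. Only the query row $a\in\mathbb R^{2P+1}$ of the score matrix affects the output or receives a gradient.

Write $\alpha(z)=\alpha(a,I(z))$ and $C(z)=\operatorname{diag}\alpha(z)-\alpha(z)\alpha(z)^\top$, so that $C$ is the Jacobian of $\alpha$ in $a$. The scalar head $\varphi_z(a,v)=v^\top\alpha(z)$ has gradients $\nabla_v\varphi_z=\alpha(z)$ and $\nabla_a\varphi_z=C(z)v$.

Values are initialized uniformly on $\{-\sigma_v,\sigma_v\}^{2P+1}$. Averaging over them gives the tangent kernel

$$k_a(z,z')=\langle\alpha(z),\alpha(z')\rangle+\sigma_v^2\langle C(z),C(z')\rangle_F .$$

For an arbitrary score law $\mu$, define

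$$\kappa_s(\mu)=\frac{2}{\binom Ps}\sum_{|S|=s}\mathbb E_{a\sim\mu}\Big[\|\widehat\alpha(S)\|^2+\sigma_v^2\|\widehat C(S)\|_F^2\Big].$$

The factor two is the binary-margin normalization of the cited paper.

Call $\mu$ *symmetric* if it is invariant under permuting positions and exchanging the two types at any position. Then $2\mathbb E_\mu k_a(z,z')$ depends only on the Hamming distance, and $\kappa_s(\mu)$ is its eigenvalue on every Walsh function of order $s$. Symmetrizing a law leaves each $\kappa_s$ unchanged. Maximizing $\kappa_s(\mu)$ therefore finds the best initialization that does not know the target set.

**Theorem 4** (Domination by a weighted Jaccard kernel)**.** *For every score vector $a$, in the positive semidefinite order,*

$$k_a\preceq\max\{1,\sigma_v^2\}\,J_a,\qquad J_a(z,z')=\frac{\sum_{i\in I(z)\cap I(z')}e^{a_i}}{\sum_{i\in I(z)\cup I(z')}e^{a_i}} .$$

The kernel $J_a$ is the value kernel of the hard attention head in Lemma 1. For $\sigma_v\le1$, sampling a ranking and freezing it therefore gives at least as large an expected kernel as training both parameter blocks of the softmax head.

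For $0\le L\le P$, define

$$w_s(L)=\sum_{k=1}^L4^{-k}\binom ks+4^{-L}\binom Ls,$$

so that (1) reads $\kappa_s^\star=2w_s(\min\{P,2s\})/\binom Ps$.

**Theorem 5** (Optimal spectrum)**.** *Suppose $\sigma_v\le1$. Then*

$$\sup_\mu\kappa_s(\mu)=\kappa_s^\star\qquad(1\le s\le P).$$

*More precisely, for every $\mu$ there is a probability vector $(\pi_0,\dots,\pi_P)$ such that*

$$\kappa_s(\mu)\le\frac{2}{\binom Ps}\sum_{L=0}^P\pi_Lw_s(L)\qquad\text{for all }s. \tag{2}$$

*Conversely, for every $\pi$, the right-hand side is a limit of spectra of symmetric laws. For $\sigma_v>1$, the supremum lies between $\sigma_v^2\kappa_s^\star/25$ and $\sigma_v^2\kappa_s^\star$. Finally, $\kappa_P^\star=4^{1-P}$, and*

$$\frac83\le3^s\binom Ps\kappa_s^\star\le\frac83+\Big(\frac34\Big)^s\qquad\text{whenever }P\ge2s. \tag{3}$$

### 4.1 Ranked and Random-Sign Scores

The *ranked initialization* $\mu_{L,\tau}$ draws a uniform sequence of distinct positions $j_1,\dots,j_L$ and independent uniform signs $b_1,\dots,b_L$. It sets

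$$a_{(j_k,b_k)}=\tau(L+1-k),\qquad a_0=0,\qquad a_i=-\tau\ \text{ for every other type}.$$

This law is symmetric, and a logarithmic slope suffices.

**Proposition 6** (Near-optimality at finite slope)**.** *If $e^\tau\ge2P$, then*

$$\kappa_s(\mu_{L,\tau})\ge(1-2Pe^{-\tau})^2\,\frac{2w_s(L)}{\binom Ps}.$$

*In particular, $\tau\ge\log(12P)$ gives $\kappa_s(\mu_{P,\tau})\ge\kappa_s^\star/2$ for all $1\le s\le P$ simultaneously.*

Let $\nu_\tau$ be the initialization of Anonymous (2027), which sets $a_{(j,b)}=\tau\xi_jb$ and $a_0=0$ for independent uniform signs $\xi_j$.

**Proposition 7** (Random signs at every scale)**.** *For fixed $s\ge1$ and $\sigma_v$, $\ \sup_{\tau\in\mathbb R}\kappa_s(\nu_\tau)=O(P^{-2s})$.*

The exponent in the earlier lower bound is therefore correct for that initialization. Even at a large scale, random signs spread attention over about half of the positions. A ranked head concentrates on a few positions, which contain a given target set with probability of order $P^{-s}$.

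## 5 Finite-Width Training Time

The paired network of Anonymous (2027) has binary margin

$$F_\theta(z)=\frac1{\sqrt{2M}}\sum_{r=1}^M\beta_r\big[\varphi_z(a_{r,+},v_{r,+})-\varphi_z(a_{r,-},v_{r,-})\big].$$

Each fixed weight $\beta_r$ is the difference of two independent uniform signs, so $|\beta_r|\le2$ and $\mathbb E\beta_r^2=2$. Both copies in a pair start at $(a_r^0,v_r^0)$ with $a_r^0\sim\mu$, and all draws are independent.

The label probability is $q(z)=1/2+\rho\chi_S(z)$, where $0<\rho<1/2$ and $|S|=s\ge1$. All scores and values follow gradient flow on

$$\mathcal L(\theta)=\mathbb E_z\big[\log(1+e^{F_\theta})-qF_\theta\big].$$

The initial loss is $\log2$. The optimal loss $\mathcal L^*$ is attained by the margin $c_\rho\chi_S$, where $c_\rho=\log\frac{1+2\rho}{1-2\rho}$.

**Theorem 8** (Training from ranked scores)**.** *Fix $\varepsilon,\delta\in(0,1)$ and put $T=4c_\rho^2/(\kappa_s^\star\delta\varepsilon)$. Initialize from $\mu_{P,\tau}$, with*

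$$M\ge T,\qquad\tau\ge\log\frac{140\,PM(1+\sigma_v+\sqrt T)}{\varepsilon}.$$

*Then $\mathcal L(\theta_T)-\mathcal L^*\le\varepsilon$ with probability at least $1-\delta$.*

At fixed order, time and width $O(P^s)$ suffice. By Proposition 7, the sufficient conditions in Theorem 15 of Anonymous (2027) require time $\Omega(P^{2s})$ and width $\Omega(P^{4s})$.

**Theorem 9** (Lower bound for every score law)**.** *Fix $\varepsilon,\delta\in(0,1)$. There is $c>0$, depending only on $\varepsilon,\delta,\sigma_v$, with the following property. Let $\mu$ and $M$ be arbitrary, and draw $S$ uniformly among sets of size $s$, independently of the initialization. With probability at least $1-\delta$, $\mathcal L(\theta_t)\ge\log2-\varepsilon$ for all*

$$t\le c\,\max\Big\{4^s,\ (\kappa_s^\star)^{-1/2},\ \min\big\{(\kappa_s^\star)^{-1},\sqrt M\big\}\Big\}.$$

Fix $\rho$, $\sigma_v$, a failure probability below $1/2$, and a target loss strictly between $\mathcal L^*$ and $\log2$. For widths above a constant multiple of $(\kappa_s^\star)^{-2}$, the two theorems show that the best training time over all score laws is $\Theta(1/\kappa_s^\star)$. This equals $\Theta\big(3^s\binom Ps\big)$ when $P\ge2s$. For the parity of all $P$ bits, the best time over all score laws and all widths is $\Theta(4^P)$.

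## 6 Limitations

The decay bounds concern one attention layer on independent tokens. The exact spectral formula uses uniform bits, one-hot embeddings, and $\sigma_v\le1$, and larger value scales are determined only up to an absolute constant. The training results concern population gradient flow in the stated normalization. In Theorem 8 the scores barely move, so it does not describe feature learning. For narrower networks and $s<P$, we do not determine whether score learning can beat $1/\kappa_s^\star$. Theorem 9 limits any such gain to a square root.

# A Proofs of the Interaction Bounds

### A.1 Proof of Theorem 2

**Finite alphabets.** The functional $W^{>s}$ is convex. By Lemma 1, it suffices to treat a *ranked head*, which returns the value of the first present type in a fixed ranking.

We prove $W^{>s}(f)\le r_p^s$ for all $s$ by induction on the number of types. For $s=0$, the claim is that the variance is at most one. If the first-ranked type is always present, then $f$ is constant. This includes the base case in which every token is deterministic.

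Otherwise, suppose that the first-ranked type is the symbol $x$ at position one, with value $v$ and probability $u\in[p,1)$. Let $\xi$ be Bernoulli$(u)$, and independently let $X_1'$ have the law of $X_1$ conditioned on $X_1\ne x$. Realize $X_1$ as $x$ when $\xi=1$ and as $X_1'$ when $\xi=0$. Then

$$f=v+(1-\xi)\big(g(X_1',X_2,\dots,X_P)-v\big),$$

where $g$ is a ranked head with one fewer type. Its symbol probabilities are still at least $p$.

Let $\widetilde W^{>s}$ denote the tail with respect to the independent variables $(\xi,X_1',X_2,\dots,X_P)$. Conditional expectation given $X$ is an $L^2$ contraction that fixes $f$. It maps a function of at most $s$ of these variables to a function of at most $s$ tokens. Therefore $W^{>s}(f)\le\widetilde W^{>s}(f)$.

The factor $1-\xi$ has mean $1-u$ and variance $u(1-u)$, and subtracting $v$ affects only the constant component of $g$. For $s\ge1$, orthogonality gives

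$$\widetilde W^{>s}(f)=(1-u)^2W^{>s}(g)+u(1-u)W^{>s-1}(g). \tag{4}$$

Since $u\ge p$, we have $1-u\le(2-u)r_p$. The induction hypothesis bounds (4) by

$$(1-u)^2r_p^s+u(2-u)r_p^s=r_p^s .$$

**Arbitrary token spaces.** Approximate each pair $(a_j,v_j)$ pointwise by finitely valued functions, keeping the values in the unit ball. The resulting heads converge to $f$ in $L^2$ by bounded convergence. Each has tail at most $2^{-s}$ because $r_p\le1/2$, and the bound passes to the limit.

**Sharpness.** Mark a symbol of probability $p$. At position $j$, give it score $\tau(P+1-j)$ and value $(-1)^j$. Give all other symbols score and value zero. As $\tau\to\infty$ and then $P\to\infty$, the head converges in $L^2$ to $f_\infty=(-1)^J$, where $J$ is the first marked position.

If $\xi$ indicates that position one is marked, then $f_\infty=-1+(1-\xi)(g+1)$, where $-g$ is a shifted copy of $f_\infty$. Taking means gives $\mathbb Ef_\infty=-p/(2-p)$, so $W^{>0}(f_\infty)=1-p^2/(2-p)^2$.

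Here $g$ does not depend on $X_1$, so (4) holds in the original variables with $u=p$. Since $g$ and $f_\infty$ have the same tails, it yields $W^{>s}(f_\infty)=r_pW^{>s-1}(f_\infty)$. This proves the stated limit. Its prefactor is at least $8/9$, and the limit tends to $2^{-s}$ as $p\to0$. □

### A.2 Proof of Proposition 3

Let $X'$ be an independent copy of $X$, and obtain $X^{(j)}$ by replacing $X_j$ with $X_j'$. Averaging over the $j$th token removes exactly the components with $j\in S$. Thus

$$\sum_S|S|F_S=\sum_j\mathbb E_{X'}\big[F(X)-F(X^{(j)})\big]. \tag{5}$$

Consider one head $f$ with value norm one and position weights $\alpha_j$. Deleting position $j$ changes its output by at most $2\alpha_j$, where an empty head has output zero. Therefore

$$\sum_j\|f(X)-f(X^{(j)})\|\le2+2N,\qquad N=\sum_j\alpha_j(X^{(j)}).$$

Use independent unit exponentials to define clocks $Y_j=U_je^{-a_j(X_j)}$ and $Y_j'=U_j'e^{-a_j(X_j')}$. Then $N=\mathbb E[\widetilde N\mid X,X']$, where

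$$\widetilde N=\sum_j\mathbf 1\Big\{Y_j'<\min_{l\ne j}Y_l\Big\}.$$

The $j$th indicator has the same mean as the indicator that $Y_j$ is smallest, so $\mathbb E\widetilde N=1$. If the indicators for $j\ne k$ both equal one, then $Y_j'$ and $Y_k'$ lie below every $Y_l$ with $l\notin\{j,k\}$. The latter event has the probability that $\{j,k\}$ indexes the two smallest entries of $Y$. These probabilities sum to at most two over ordered pairs. Hence $\mathbb EN^2\le\mathbb E\widetilde N^2\le3$.

The Lipschitz condition and the triangle inequality over heads bound the $L^2$ norm of (5) by $2(1+\sqrt3)V$. Its square is at most $30V^2$.

For the lower bound, take $P=s+1$ and $f(z)=VP^{-1}\sum_jz_j$. Consecutive values of $f$ differ by $2V/P$. A piecewise linear 1-Lipschitz map therefore sends $f$ to $(V/P)\chi_{[P]}$. □

# B Proofs for the Initialization Spectrum

### B.1 Score derivatives of a random ranking

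**Lemma 10** (Joint bound on a mean and its derivative)**.** *Let $Y$ be a vector-valued function of the ranking, and let $\phi(\Delta)$ be its mean under scores $a+\Delta$. With $\mathbb E$ denoting expectation under scores $a$,*

$$\|\phi(0)\|^2+\|D\phi(0)\|_F^2\le\mathbb E\|Y\|^2 . \tag{6}$$

*For $\|\Delta\|_2\le1/8$,*

$$\|\phi(\Delta)\|^2+\|D\phi(\Delta)\|_F^2\le4\,\mathbb E\|Y\|^2 . \tag{7}$$

*Proof.* By summing over coordinates, we may assume that $Y$ is scalar. Shifting the scores by $\Delta$ is equivalent to giving $U_i$ the rate $t_i=e^{\Delta_i}$. Thus $\phi(\Delta)=\mathbb E[\Lambda Y]$, where $\Lambda=\prod_it_ie^{-(t_i-1)U_i}$.

Since $Y$ is bounded, we may differentiate under the expectation. For a unit vector $(c_0,c)$,

$$c_0\phi(\Delta)+c^\top\nabla\phi(\Delta)=\mathbb E[\Lambda QY],\qquad Q=c_0+\sum_ic_i(1-t_iU_i).$$

By Cauchy–Schwarz, it suffices to bound $\mathbb E[\Lambda^2Q^2]$. At $\Delta=0$ this equals one, because $1$ and the variables $1-U_i$ are orthonormal. This proves (6).

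If $\|\Delta\|_2\le1/8$, then $t_i\ge7/8$ and $|t_i-1|\le\frac98|\Delta_i|$. Weighting by $\Lambda^2$ gives a product of exponential laws with rates $2t_i-1$, multiplied by

$$\prod_i\Big(1+\frac{(t_i-1)^2}{2t_i-1}\Big)\le e^{2\|\Delta\|_2^2}\le e^{1/32}.$$

Under this product law, $1-t_iU_i$ has mean $(t_i-1)/(2t_i-1)$, whose magnitude is at most $\frac32|\Delta_i|$. Its standard deviation is $t_i/(2t_i-1)\le7/6$. Consequently,

$$\mathbb E[\Lambda^2Q^2]\le e^{1/32}\Big(1+\frac9{256}+\frac{49}{36}\Big)<4.\qquad\square$$

### B.2 Proof of Theorem 4

Write $h(z)=h(I(z))$. For a real function $g$ on the cube, apply (6) to $Y=\mathbb E_z[g(z)h(z)]$. By Lemma 1, its mean is $\mathbb E_z[g\alpha]$, and the derivative of this mean is $\mathbb E_z[gC]$. Hence

$$\|\mathbb E_z[g\alpha]\|^2+\|\mathbb E_z[gC]\|_F^2\le\mathbb E\,\|\mathbb E_z[gh]\|^2 . \tag{8}$$

The quadratic form of $k_a$ is at most $\max\{1,\sigma_v^2\}$ times the left-hand side.

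The winners on $z$ and $z'$ agree exactly when the first clock in $I(z)\cup I(z')$ belongs to $I(z)\cap I(z')$. Thus $\mathbb E\langle h(z),h(z')\rangle=J_a(z,z')$, and the right-hand side of (8) is the quadratic form of $J_a$. □

### B.3 The spectrum of one ranking

**Lemma 11** (Subcube structure)**.** *Every ranking has a length $L\in\{0,\dots,P\}$ such that the nonzero coordinates of $h$ are indicators of subcubes of codimensions $1,2,\dots,L$ and one further subcube of codimension $L$. Consequently,*

$$\sum_{|S|=s}\|\widehat h(S)\|_2^2=w_s(L),\qquad\|\widehat h(S)\|_1\le2^{1-|S|}.$$

*Proof.* Read the ranking until reaching either the query type or the second type of an already encountered position. Call this the terminal type. The preceding types $(j_1,b_1),\dots,(j_L,b_L)$ have distinct positions.

The $k$th of them wins exactly when $z_{j_k}=b_k$ and $z_{j_l}=-b_l$ for all $l<k$. If all $L$ are absent, the terminal type is present and wins. This gives the stated subcubes.

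The indicator of a subcube of codimension $k$ has Walsh coefficients of magnitude $2^{-k}$ on the subsets of its fixed coordinates, and no others. The identity follows. For $|S|=s\ge1$, the $\ell_1$ norm is zero if $L<s$, and is otherwise at most $\sum_{k=s}^L2^{-k}+2^{-L}=2^{1-s}$. For $S=\varnothing$ it equals one. □

### B.4 Proof of Theorem 5

**Upper bound.** Apply (8) with $g=\chi_S$ and sum over $|S|=s$. Let $\pi$ be the law of $L$ when $a\sim\mu$ and the ranking is drawn as in Lemma 1. Lemma 11 gives (2), with an additional factor $\sigma_v^2$ when $\sigma_v>1$. For $L\ge1$,

$$w_s(L)-w_s(L-1)=2\cdot4^{-L}\binom Ls\frac{2s-L}{L}. \tag{9}$$

Hence $w_s$ is maximized at $L=\min\{P,2s\}$.

**Attainment.** Under $\mu_{L,\tau}$, as $\tau\to\infty$, the vector $\alpha$ converges to the selector $h$ of a ranking of length $L$, and $C\to0$. Therefore $\kappa_s(\mu_{L,\tau})\to2w_s(L)/\binom Ps$. The mixture $\sum_L\pi_L\mu_{L,\tau}$ gives the converse to (2).

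**Estimates.** We have $w_P(P)=2\cdot4^{-P}$. For $s\ge1$, the negative binomial series gives $\sum_{k\ge s}4^{-k}\binom ks=\frac43\,3^{-s}$. By (9), $w_s(L)$ decreases to this value as $L$ increases beyond $2s$. Since $\binom{2s}s\le4^s/2$,

$$\tfrac43\,3^{-s}\le w_s(P)\le w_s(2s)\le\tfrac43\,3^{-s}+\tfrac12\,4^{-s}\qquad(P\ge2s).$$

This proves (3). The ratio of the two outer terms is at least $32/41$, and $L=P$ is optimal when $P<2s$. Hence

$$\frac{2w_s(P)}{\binom Ps}\ge\frac34\kappa_s^\star\qquad(1\le s\le P). \tag{10}$$

**Large value scale.** Take the $P$ listed types of $\mu_{P,\tau}$, followed by the query as item $P+1$. Choose even or odd with equal probability. For every $k\in\{2,\dots,P+1\}$ of the chosen parity, give item $k-1$ the score of item $k$.

As $\tau\to\infty$, the four entries of $C$ indexed by a tied pair converge to $\pm1/4$ times the indicator that both items are present and all earlier items are absent. This event is a subcube of codimension $\min\{k,P\}$. Averaging over the two parities gives

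$$\lim_{\tau\to\infty}\sum_{|S|=s}\mathbb E\|\widehat C(S)\|_F^2\ge\frac18\Big[w_s(P)-\frac14\mathbf 1\{s=1\}\Big]\ge\frac7{128}w_s(P),$$

where we used $w_1(P)\ge4/9$. By (10), the supremum is at least $\frac{21}{512}\sigma_v^2\kappa_s^\star\ge\sigma_v^2\kappa_s^\star/25$. □

### B.5 Proof of Proposition 6

Relabel so that $(j_k,b_k)=(k,1)$, and put $\eta=e^{-\tau}$. Fix a listed type $i=(k,1)$ and a set $S\subseteq[k]$. With $r_l=e^{a_l-a_i}$,

$$\alpha_i(z)=\mathbf 1\{z_k=1\}\int_0^\infty e^{-x}e^{-xr_0}\prod_{j\ne k}e^{-xr_{(j,z_j)}}\,dx .$$

In the Walsh coefficient at $S$, position $k$ contributes $1/2$. Up to a sign independent of $x$, each other position contributes

$$\tfrac12\big(e^{-xr_{(j,-1)}}\pm e^{-xr_{(j,1)}}\big),$$

with the minus sign exactly when $j\in S$. These factors are nonnegative, since $r_{(j,-1)}\le\eta$ and $r_{(j,1)}\ge1/\eta$ for $j<k$.

Each factor with $j<k$ is at least $\frac12(1-x\eta-e^{-x/\eta})_+$. The query factor and each factor with $j>k$ are at least $(1-x\eta)_+$. There are $P$ such factors in total. Using $\prod_l(1-y_l)_+\ge1-\sum_ly_l$ for $y_l\ge0$, we obtain

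$$|\widehat\alpha_i(S)|\ge2^{-k}\int_0^\infty e^{-x}\big[1-P(x\eta+e^{-x/\eta})\big]dx\ge2^{-k}(1-2P\eta).$$

For the query type and $S\subseteq[L]$, the same calculation has $L$ factors of the first kind and $P-L$ of the second. It gives $|\widehat\alpha_0(S)|\ge2^{-L}(1-2P\eta)$. Squaring and summing proves the first claim. The second follows from (10) and $(5/6)^2\cdot3/4>1/2$. □

### B.6 Proof of Proposition 7

Assume $P\ge4s$. By symmetry, we may take $\tau\ge0$ and $\xi_j=1$ for all $j$. Divide all attention weights by $e^\tau$. The types $(j,1)$ then have weight one, and all weights are at most one. Let $Z$ be the total present weight.

An entry of $\alpha$ or $\alpha\alpha^\top$ is a product of $n\in\{1,2\}$ weights and presence indicators, multiplied by $Z^{-n}=\int_0^\infty x^{n-1}e^{-xZ}dx$. Suppose its indices involve exactly $m$ distinct positions of $S$. There are $O_s(P^{n-m})$ such entries.

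Condition on the coordinates outside $S$, and let $N$ count those equal to one. They contribute at most $e^{-xN}$ to the integrand. Each of the $s-m$ positions of $S$ not involved in the indices contributes half the difference of two exponentials with rates in $[0,1]$, which has magnitude at most $x$. All other factors are at most one. If $N\ge P/4$, the conditional Walsh coefficient is therefore bounded in magnitude by

$$\int_0^\infty x^{n+s-m-1}e^{-xP/4}dx=O_s\big(P^{-(n+s-m)}\big).$$

Otherwise it is bounded by one, and Hoeffding's inequality gives $\Pr\{N<P/4\}\le e^{-P/32}$. The squared coefficients of these entries sum to $O_s(P^{-2s-(n-m)})=O_s(P^{-2s})$, uniformly in $\tau$. The claim follows from $C=\operatorname{diag}\alpha-\alpha\alpha^\top$. □

# C Proofs for Nonlinear Training

Put $D(t)=\log2-\mathcal L(\theta_t)$ and $R(t)=\|\theta_t-\theta_0\|$. Gradient flow satisfies $D(t)=\int_0^t\|\dot\theta\|^2$. By Cauchy–Schwarz,

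$$R(t)^2\le tD(t)\le t\log2 . \tag{11}$$

In particular, the flow exists for all times.

### C.1 Proof of Theorem 8

**A comparison point.** Let $h_r$ be the limiting selector of the $r$th ranked initialization. By symmetry and Lemma 11, the kernel $2\mathbb E\langle h_r(z),h_r(z')\rangle$ has eigenfunction $\chi_S$ with eigenvalue $\kappa=2w_s(P)/\binom Ps$. By (10), $\kappa\ge\frac34\kappa_s^\star$. Define

$$u_{r,\pm}=\pm\frac{c_\rho\beta_r}{\kappa\sqrt{2M}}\,\widehat h_r(S),\qquad G(z)=\frac{c_\rho}{\kappa M}\sum_r\beta_r^2\big\langle\widehat h_r(S),h_r(z)\big\rangle .$$

Thus $G$ is the margin obtained from the values $v^{\mathrm c}=v^0+u$ when each attention vector is replaced by its selector. Independence and $\beta_r^4\le4\beta_r^2$ give

$$\mathbb EG=c_\rho\chi_S,\qquad\mathbb E\|u\|^2=\frac{c_\rho^2}{\kappa},\qquad\mathbb E\|G-c_\rho\chi_S\|_{L^2}^2\le\frac{4c_\rho^2}{\kappa M}.$$

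By Markov's inequality and $M\ge T$, with probability at least $1-\delta$,

$$\|u\|^2\le\tfrac23T\varepsilon,\qquad\|G-c_\rho\chi_S\|_{L^2}^2\le\tfrac83\varepsilon .$$

Work on this event. The pointwise loss has second derivative at most $1/4$, so the excess loss of $G$ is at most $\varepsilon/3$.

**Control of the scores.** Set $B=1+\sigma_v+\sqrt T$ and $\zeta=2Pe^{2-\tau}$. The assumption on $\tau$ gives $3MB\zeta\le\varepsilon/3$. By (11) and the bound on $u$, all coordinates of $v_t$ and $v^{\mathrm c}$ have magnitude at most $B$ for $t\le T$.

While a head's scores are within distance one of their initial values, the type selected by $h_r$ leads the other $P$ present types by at least $\tau-2$. Thus $\|\alpha-h_r\|_1\le\zeta$, and

$$\|Cv\|_2\le\sum_i\alpha_i|v_i-h_r^\top v|+|(h_r-\alpha)^\top v|\le2B\zeta .$$

The pointwise loss is 1-Lipschitz in the margin, so that head's scores move at speed at most $3B\zeta$. Their displacement by time $T\le M$ is at most $\varepsilon/3<1$. A first-exit argument shows that these estimates hold throughout $[0,T]$.

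It follows that $\|F_{(a_t,v^{\mathrm c})}-G\|_\infty\le3\sqrt MB\zeta\le\varepsilon/3$. Hence $\mathcal L(a_t,v^{\mathrm c})-\mathcal L^*\le2\varepsilon/3$.

**Terminal loss.** For fixed scores, the loss is convex in the values. Therefore

$$\frac{d}{dt}\,\frac12\|v_t-v^{\mathrm c}\|^2\le\mathcal L(a_t,v^{\mathrm c})-\mathcal L(\theta_t)\le\frac{2\varepsilon}3-\big(\mathcal L(\theta_t)-\mathcal L^*\big).$$

Integration and monotonicity of the loss give $\mathcal L(\theta_T)-\mathcal L^*\le\|u\|^2/(2T)+2\varepsilon/3\le\varepsilon$. □

### C.2 Proof of Theorem 9

The identity $\mathcal L(\theta)=\log2+\mathbb E_z\log\cosh(F_\theta/2)-\rho\widehat F_\theta(S)$ implies

$$D(t)\le\tfrac12|\widehat F_{\theta_t}(S)|. \tag{12}$$

Put $b=\sqrt{1+\sigma_v^2}$, and write $\widehat\alpha_a(S)$ for the Walsh coefficient at scores $a$. Suppose a head moves from $(a^0,v^0)$ to $(a^0+\Delta,v^0+u)$, and let $x=\|(\Delta,u)\|$. Its coefficient at $S$ changes by

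$$\gamma=u^\top\widehat\alpha_{a^0+\Delta}(S)+(v^0)^\top\big[\widehat\alpha_{a^0+\Delta}(S)-\widehat\alpha_{a^0}(S)\big].$$

Since the initial margin is zero, $|\widehat F_\theta(S)|\le\sqrt{2/M}\sum_{r,\pm}|\gamma_{r,\pm}|$.

**A global estimate.** Lemmas 1 and 11 give $\|\widehat\alpha_a(S)\|_2\le2^{1-s}$ for every $a$. The variable $Y=(v^0)^\top\widehat h(S)$ is bounded by $\sigma_v2^{1-s}$. By (6), the gradient of its mean obeys the same bound at every score vector. Hence $|\gamma|\le2^{1-s}bx$. Cauchy–Schwarz over heads, (12), and (11) yield

$$D(t)\le2^{1-s}bR(t),\qquad D(t)\le4^{1-s}b^2t. \tag{13}$$

This proves the claim for $t\le c\,4^s$.

**A local estimate.** For pair $r$, define

$$H_r^2=\mathbb E\Big[\|\widehat h(S)\|^2+\big((v_r^0)^\top\widehat h(S)\big)^2\Big],$$

where the expectation is over the ranking under scores $a_r^0$. If $x\le1/8$, applying (7) along the score segment gives $|\gamma|\le2H_rx$.

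Averaging over $S$ and the initialization gives $\mathbb EH_r^2\le b^2\kappa_s^\star/2$, by Lemma 11 and (9). Set $K^2=2b^2\kappa_s^\star/\delta$. With probability at least $1-\delta$, we have $M^{-1}\sum_rH_r^2\le K^2/4$. Work on this event.

While $R(t)\le1/8$, the local estimate applies to every head, and (12) gives $D(t)\le KR(t)$. Then (11) gives $R(t)\le Kt$. By continuity, this holds for all $t<1/(8K)$. For $t\le\varepsilon/(8bK)$, the first inequality in (13) now yields $D(t)\le\varepsilon/8$. This proves the claim for $t\le c(\kappa_s^\star)^{-1/2}$.

**Wide networks.** A head with $x>1/8$ satisfies $|\gamma|\le bx\le8bx^2$ by the global estimate. Using the local estimate for all other heads gives, at every time,

$$D(t)\le KR(t)+\frac{6bR(t)^2}{\sqrt M}\le K\sqrt{tD(t)}+\frac{6bt}{\sqrt M}D(t).$$

For $t\le\sqrt M/(12b)$, it follows that $D(t)\le4K^2t$. This proves the claim for $t\le c\min\{(\kappa_s^\star)^{-1},\sqrt M\}$. □

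# D Additional Related Work

The model of Sections 4 and 5 and its Walsh diagonalization are due to Anonymous (2027). Our proof of Proposition 6 adapts the constant-sign Laplace integral of that paper's Proposition 49. The comparison point in Theorem 8 follows its Theorem 15 and belongs to the lazy-training approach (Chizat et al., 2019).

Decision lists were introduced by Rivest (1987). On uniform bits, truncating a list immediately gives a tail of order $2^{-s}$, and exponential Fourier tails are classical for bounded-depth circuits (Linial et al., 1993; Tal, 2017). Klotz et al. (2013) prove the sharp bound $4/3$ on the average sensitivity of Boolean decision lists, and alternating lists are familiar examples in that literature. Theorem 2 gives the optimal geometric rate for vector-valued softmax heads and for general product distributions.

Differentiating a perturbed maximizer through its noise density is established (Berthet et al., 2020), and (6) is the Cramér–Rao argument for exponential clocks. The collision formula for $J_a$ is the weighted form of the MinHash identity (Broder, 1997). Theorem 4 combines these tools to compare tangent kernels.

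The ranked scores resemble linear attention biases (Press et al., 2022), applied along a random order to one symbol at each position. Edelman et al. (2023) show that sparse initialization helps wide multilayer perceptrons learn sparse parities, because some neurons contain the target coordinates by chance. The ranked initialization benefits from the same effect, and Theorem 5 shows that, for $\sigma_v\le1$, no score law has a larger eigenvalue than the best limiting ranked law.
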